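# A Short Proof of Conditioning via Robust Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alaifari and Schell characterise conditional expectations given a stochastic process as limits of least squares regressions on its robust signature. We give a self-contained proof whose analytic tools are Taylor expansion and dominated convergence. One entire approximation of the step function is used twice: to recover the path from its robust signature, and to produce indicators of events. No signature uniqueness theorem, descriptive set theory, Stone–Weierstrass theorem or monotone class theorem is needed. We also correct the original statement for random initial values.

**Keywords:** conditional expectation, robust signature, least squares, signature inversion, nonparametric regression.

## 1 Introduction

Conditional expectations are commonly computed by regression on a family of features. For this to succeed with every square-integrable response, the features must span a dense subspace of the square-integrable functions of the regressor. When the regressor is a stochastic process $X$, the coordinates of its robust signature $\phi(X)$, introduced in [5], are natural candidates. This note concerns the following question:

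$$\textit{Why does linear regression on } \phi(X) \textit{ compute conditional expectations, whatever the law of } X\textit{?}$$

Write $X^\circ := (X_t-X_0)_{t\in[0,1]}$. Let $W$ be a square-integrable random variable in a separable Hilbert space, and let $\psi_\alpha(X)$ be the linear model in $\phi(X)$ with coefficients $\alpha$. We prove that

$$\mathbb E[W\,|\,X^\circ]=\lim_{k\to\infty}\psi_{\alpha_k}(X)\quad\text{for every minimising sequence }(\alpha_k)\text{ of}\quad \inf_\alpha\,\mathbb E\|W-\psi_\alpha(X)\|^2. \tag{1}$$

The convergence is in $L^2$, and it is almost sure if the excess losses are summable. When $W$ is the robust signature of a second process, this gives the main theorem of Alaifari and Schell [1, Theorem 4.5], with a weaker condition for almost sure convergence.

That theorem is printed with $X$ in place of $X^\circ$. The two versions agree if $X_0$ is deterministic. In general the printed version is false, because signatures are translation invariant (Example 4.4). Identity (1) gives the printed conclusion in every case in which it is true, and a simple augmentation of the path gives $\mathbb E[W\,|\,X]$ for every $X$ (Corollary 4.3).

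Several of our ingredients come from earlier work. The product rule for iterated integrals is due to Ree [10]. That a time-augmented signature contains the moments of the path is well known; see [6, Lemma 2.6] and [11, (1.4)]. The latter paper also reconstructs paths by integrating polynomial cutoffs. Our cutoff is a variant of Phragmén's discontinuous factor [9], and entire functions of a bounded algebra element are used in [4, Lemma 2.6]. Passing from an algebra of multipliers to a σ-algebra of events is a classical device, familiar from commutative von Neumann algebras and from proofs of the functional monotone class theorem. The final least squares step is standard, cf. [3]. Our contribution is to read the normalising factor off a single coordinate, so that one cutoff both inverts the robust signature and proves vector-valued density.

Section 2 compares the argument with existing ones and can be skipped. Section 3 introduces and inverts the robust signature. Section 4 proves density (Proposition 4.1) and the main result (Theorem 4.2). Section 5 treats conditional distributions, and Section 6 comments on the scope of the method. Two routine measurability facts are proved in Appendix A.

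## 2 Motivation: What the Known Proofs Require

The difficulty in (1) is the density of the linear models. We know of three routes to it.

* The proof in [1] obtains injectivity of $\phi$ from the Hambly–Lyons theorem [8], and continuity of $\phi$ from estimates in a locally convex tensor algebra. Souslin's theorem then identifies $\sigma(\phi(X))$. The functional monotone class theorem gives scalar density, and a coordinatewise approximation gives the vector-valued case.
* The proof of [2, Theorem 2.7] also starts from injectivity and continuity. It applies Giles' Stone–Weierstrass theorem for the strict topology [7] with a weight adapted to the law of $X$.
* The most elementary route that we can assemble from the literature combines the moment proof of injectivity in [6] with the abstract density lemma [4, Lemma 2.6]. For scalar density it still needs continuity of $\phi$, density of bounded continuous functions in $L^2$, tightness of the law, the Stone–Weierstrass theorem on a compact set, and an estimate outside that set.

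Here these steps are replaced by Lemma 3.4 and Proposition 4.1, which are proved directly from the definitions. The comparison concerns the setting of [1]; the papers [2, 4] also cover rough paths.

## 3 The Robust Signature of Sequential Data

### 3.1 Paths and Normalised Signatures

Let $\mathcal C^1_d$ be the space of absolutely continuous paths $x:[0,1]\to\mathbb R^d$ with the 1-variation norm $|x_0|+\|\dot x\|_{L^1}$. It is separable, being isometric to $\mathbb R^d\times L^1([0,1];\mathbb R^d)$.

Let $\mathcal H_d$ be the real Hilbert space whose orthonormal basis is the set of words in the letters $\mathtt 0,\mathtt 1,\dots,\mathtt d$, including the empty word $\emptyset$. Write $\mathbb R[d_0]$ for the finite linear combinations of words, $|w|$ for the length of $w$, and $\pi_m$ for the projection onto the span of the words of length $m$.

Put $x^0_t:=t$. The time-augmented *signature* of $x$ is $\mathfrak{sig}(x):=\sum_w\xi_w(x)\,w$, where $\xi_\emptyset:=1$ and

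$$\xi_{\mathtt i_1\cdots\mathtt i_m}(x):=\int_{\Delta_m}\dot x^{i_1}_{t_1}\cdots\dot x^{i_m}_{t_m}\,\mathrm dt_1\cdots\mathrm dt_m,\qquad \Delta_m:=\{0<t_1<\dots<t_m<1\}. \tag{2}$$

Let $\mathcal H^1_\downarrow$ be the set of $\boldsymbol t\in\mathcal H_d$ with constant term $1$ for which the norms $\sum_m r^m\|\pi_m\boldsymbol t\|$, $r>0$, are all finite. We give it the topology of these norms.

**Definition 3.1** ([1, 5]). A *feature normalisation* is an injective map

$$\Xi:\mathcal H^1_\downarrow\to\mathcal H_d,\qquad \boldsymbol t\mapsto\sum_{m\ge0}\kappa(\boldsymbol t)^m\pi_m\boldsymbol t,$$

with bounded range, where $\kappa:\mathcal H^1_\downarrow\to(0,\infty)$ is continuous. The associated *robust signature* is $\phi:=\Xi\circ\mathfrak{sig}$. Its coordinates are

$$\phi_w=\lambda^{|w|}\xi_w,\qquad\text{where }\lambda:=\kappa\circ\mathfrak{sig}>0. \tag{3}$$

The restriction to constant term $1$ follows [5]. It is omitted in [1] but must be intended, since dilations fix the constant term and $\Xi$ is bounded.

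**Lemma 3.2.** *(i) The map $\mathfrak{sig}$ takes values in $\mathcal H^1_\downarrow$, and $\phi:\mathcal C^1_d\to\mathcal H_d$ is Borel. (ii) The evaluations $x\mapsto x_s$, $s\in[0,1]$, generate the Borel σ-algebra of $\mathcal C^1_d$.*

*Proof.* See Appendix A. □

**Lemma 3.3.** *The space $\mathcal A:=\operatorname{span}\{\phi_w\mid w\text{ a word}\}$ is an algebra of bounded functions containing the constants.*

*Proof.* Each $\phi_w$ is bounded because $\Xi$ is, and $\phi_\emptyset=1$. If $|v|=m$ and $|w|=n$, then $\xi_v\xi_w$ is an integral over $\Delta_m\times\Delta_n$. Split this domain, up to a null set, according to the order of the $m+n$ variables. Each piece contributes one $\xi_u$ with $|u|=m+n$. Multiplying by $\lambda^{m+n}$ expresses $\phi_v\phi_w$ as the sum of the corresponding $\phi_u$. □

### 3.2 Recovering a Path from Its Robust Signature

Our cutoff is $\theta_n(u):=\exp(-ne^{nu})$. Each $\theta_n$ is entire, so its Taylor series about any point converges uniformly on bounded sets. Since $ne^{nu}$ tends to $0$ for $u<0$ and to $\infty$ for $u\ge0$, we have

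$$0\le\theta_n(u)\le1\qquad\text{and}\qquad\lim_{n\to\infty}\theta_n(u)=\mathbf 1_{\{u<0\}}\qquad\text{for every }u\in\mathbb R. \tag{4}$$

**Lemma 3.4** (Inversion). *For all $x\in\mathcal C^1_d$, $s\in[0,1]$ and $1\le i\le d$,*

$$x^i_s-x^i_0=\lim_{n\to\infty}\sum_{k=0}^\infty\theta_n^{(k)}(-s)\,\frac{\phi_{\mathtt 0^k\mathtt i}(x)}{\phi_{\mathtt 0}(x)^{k+1}}, \tag{5}$$

*where $\mathtt 0^k\mathtt i$ is the word consisting of $k$ zeros followed by $\mathtt i$.*

*Proof.* Since $\xi_{\mathtt 0}=\int_0^1\mathrm dt=1$, we have $\phi_{\mathtt 0}=\lambda>0$. By (3) and (2), the quotient in (5) is therefore

$$\xi_{\mathtt 0^k\mathtt i}(x)=\int_0^1\frac{t^k}{k!}\,\dot x^i_t\,\mathrm dt.$$

By Taylor expansion of $\theta_n$ about $-s$, the series in (5) converges to $\int_0^1\theta_n(t-s)\,\dot x^i_t\,\mathrm dt$. This tends to $\int_0^s\dot x^i_t\,\mathrm dt$ by (4) and dominated convergence. □

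## 4 Conditional Expectations as Limits of Signature Regressions

Let $X$ and $Y$ be Borel random variables on $(\Omega,\mathscr F,\mathbb P)$ with values in $\mathcal C^1_d$ and $\mathcal C^1_{\tilde d}$. Their joint law is arbitrary. Fix feature normalisations $\Xi$ and $\Lambda$ in the respective dimensions, and put

$$\phi:=\Xi\circ\mathfrak{sig},\qquad \mathbb Y^\Lambda:=\Lambda(\mathfrak{sig}(Y)),\qquad \Sigma:=\sigma(X^\circ).$$

By (2), $\phi(X)=\phi(X^\circ)$, so $\phi(X)$ is $\Sigma$-measurable. By Lemma 3.2 (ii), $\Sigma$ is generated by the increments $X_s-X_0$.

Let $E$ be a separable real Hilbert space with orthonormal basis $(e_j)_{j\in J}$. As in [1], the admissible coefficients and their models are

$$\mathfrak L^2_X:=\Big\{\alpha:J\to\mathbb R[d_0]\ \Big|\ \sum_j\mathbb E\big[\langle\alpha_j,\phi(X)\rangle^2\big]<\infty\Big\},\qquad \psi_\alpha(X):=\sum_j\langle\alpha_j,\phi(X)\rangle\,e_j .$$

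The summability condition makes the last series converge almost surely and in $L^2(\Sigma;E)$.

**Proposition 4.1.** *The set $\{\psi_\alpha(X)\mid\alpha\in\mathfrak L^2_X\}$ is dense in $L^2(\Sigma;E)$.*

*Proof.* Let $V\subseteq L^2(\Sigma;E)$ be the closed linear span of the variables $b(X)e_j$ with $b\in\mathcal A$ and $j\in J$. Their finite linear combinations are models, so it suffices to show that $V=L^2(\Sigma;E)$. Consider

$$\mathscr G:=\{B\in\Sigma\mid \mathbf 1_BV\subseteq V\}.$$

This family contains $\Omega$ and is closed under complements and finite intersections. By dominated convergence it is closed under increasing countable unions. Hence it is a σ-algebra.

Let $a\in\mathcal A$ and $v\in V$. By Lemma 3.3, multiplication by $a(X)$ is a bounded operator that preserves the set of generators of $V$. Thus $a(X)^kv\in V$ for all $k\ge0$. The Taylor series of $\theta_n$ converges uniformly on the range of $a$, so $\theta_n(a(X))\,v\in V$. By (4) and dominated convergence,

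$$\mathbf 1_{\{a(X)<0\}}\,v=\lim_{n\to\infty}\theta_n(a(X))\,v\ \in V.$$

Hence $\{a(X)<0\}\in\mathscr G$.

Taking $a=\phi_w-c$ with $c\in\mathbb R$ shows that every $\phi_w(X)$ is $\mathscr G$-measurable. By (5), so is every increment $X_s-X_0$, and therefore $\mathscr G=\Sigma$. Since $V$ contains the constants $e_j$, it contains $\mathbf 1_Be_j$ for all $B\in\Sigma$ and $j\in J$. These span a dense subspace of $L^2(\Sigma;E)$. □

**Theorem 4.2.** *Let $W\in L^2(\mathscr F;E)$. Put $\Phi(\alpha):=\mathbb E\|W-\psi_\alpha(X)\|^2$ and $\gamma:=\inf_{\alpha\in\mathfrak L^2_X}\Phi(\alpha)$. Then $\Phi$ is convex, and*

$$\mathbb E\big\|\mathbb E[W\,|\,X^\circ]-\psi_\alpha(X)\big\|^2=\Phi(\alpha)-\gamma\qquad\text{for all }\alpha\in\mathfrak L^2_X. \tag{6}$$

*In particular, $\psi_{\alpha_k}(X)\to\mathbb E[W\,|\,X^\circ]$ in $L^2$ for every minimising sequence $(\alpha_k)$. The convergence is almost sure if $\sum_k(\Phi(\alpha_k)-\gamma)<\infty$, and hence if $\sum_k(\Phi(\alpha_k)-\gamma)^{1/2}<\infty$.*

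*Proof.* Convexity holds because $\mathfrak L^2_X$ is a vector space and $\alpha\mapsto\psi_\alpha(X)$ is linear. Let $M:=\mathbb E[W\,|\,\Sigma]$. Each coordinate of $W-M$ is orthogonal to $L^2(\Sigma;\mathbb R)$, so

$$\Phi(\alpha)=\mathbb E\|W-M\|^2+\mathbb E\|M-\psi_\alpha(X)\|^2.$$

The last term has infimum zero by Proposition 4.1. Thus $\gamma=\mathbb E\|W-M\|^2$, which proves (6). If $\sum_k(\Phi(\alpha_k)-\gamma)<\infty$, then $\sum_k\|M-\psi_{\alpha_k}(X)\|^2$ has finite expectation, so its terms tend to zero almost surely. □

Theorem 4.5 of [1] concerns the bounded variable $W=\mathbb Y^\Lambda$, with $E=\mathcal H_{\tilde d}$ and the basis of words. Corollary 4.6 of [1] concerns $E=\mathbb R^m$. It remains to compare $X^\circ$ with $X$.

**Corollary 4.3.** *Let $W\in L^2(\mathscr F;E)$, for instance $W=\mathbb Y^\Lambda$.*

*(i) The conclusions of Theorem 4.2 hold with limit $\mathbb E[W\,|\,X]$ if and only if $\mathbb E[W\,|\,X]=\mathbb E[W\,|\,X^\circ]$ almost surely. This is the case whenever $X_0$ is almost surely a measurable function of $X^\circ$, in particular when $X_0$ is deterministic.*

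*(ii) For arbitrary $X$, they hold with limit $\mathbb E[W\,|\,X]$ if the models are built from a robust signature of $X':=(X_t,\,tX_0)_{t\in[0,1]}$.*

*Proof.* The equivalence in (i) follows from Theorem 4.2 and uniqueness of $L^2$-limits. Under the condition on $X_0$, the variables $X=X^\circ+X_0$ and $X^\circ$ generate the same σ-algebra up to null sets. For (ii), the process $(X')^\circ=(X^\circ_t,\,tX_0)_t$ generates $\sigma(X)$, so we may apply Theorem 4.2 to $X'$. □

The condition in (i) can fail.

**Example 4.4.** Let $\varepsilon$ be uniform on $\{-1,1\}$, and put $X_t:=\varepsilon$ and $Y_t:=\varepsilon t$. Since $\dot X=0$, every model $\psi_\alpha(X)$ is deterministic. However, $\mathbb E[\mathbb Y^\Lambda\,|\,X]=\mathbb Y^\Lambda$, and its coordinate at the word $\mathtt 1$ has the sign of $\varepsilon$. So no sequence of models converges to $\mathbb E[\mathbb Y^\Lambda\,|\,X]$, for any choice of normalisations. The discrepancy originates in [1, Theorem 3.5], where injectivity of the signature holds only up to translation. ◆

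## 5 Application to Conditional Distributions

Identity (6) also gives a quantitative form of [1, Proposition 5.1]. Assume that $X_0$ and $Y_0$ are deterministic; otherwise, first augment both processes as in Corollary 4.3 (ii). Take $W=\mathbb Y^\Lambda$. For a Borel set $A\subseteq\mathcal C^1_{\tilde d}$ and $\ell\in\mathbb R[\tilde d_0]$, put

$$\rho_A(\ell):=\big\|\mathbf 1_A(Y)-\langle\ell,\mathbb Y^\Lambda\rangle\big\|_{L^2}.$$

**Proposition 5.1.** *We have $\inf_\ell\rho_A(\ell)=0$, and for all $\ell$ and $\alpha$,*

$$\big\|\mathbb P(Y\in A\,|\,X)-\langle\ell,\psi_\alpha(X)\rangle\big\|_{L^2}\le\rho_A(\ell)+\|\ell\|\,(\Phi(\alpha)-\gamma)^{1/2}.$$

*If $(\ell_l)$ and $(\alpha_k)$ are minimising sequences for $\rho_A$ and $\Phi$, then*

$$\mathbb P(Y\in A\,|\,X)=\lim_{l\to\infty}\lim_{k\to\infty}\langle\ell_l,\psi_{\alpha_k}(X)\rangle\quad\text{in }L^2.$$

*Proof.* The first claim is Proposition 4.1 for $Y$, with $E=\mathbb R$. Let $M:=\mathbb E[\mathbb Y^\Lambda\,|\,X]$. Conditional expectation is an $L^2$-contraction, so $\|\mathbb P(Y\in A\,|\,X)-\langle\ell,M\rangle\|_{L^2}\le\rho_A(\ell)$. By Cauchy–Schwarz and (6), $\|\langle\ell,M-\psi_\alpha(X)\rangle\|_{L^2}\le\|\ell\|(\Phi(\alpha)-\gamma)^{1/2}$. These two bounds give the remaining claims. □

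## 6 Outlook

The proof never uses injectivity of the normalisation, and it uses continuity of $\kappa$ only for measurability. Proposition 4.1 and Theorem 4.2 therefore hold for any Borel function $\lambda:\mathcal C^1_d\to(0,\infty)$ such that each $\lambda^{|w|}\xi_w$ is bounded, with a bound that may depend on $w$. Like the proof in [1], the argument gives no rate in the truncation level of the signature. Formula (5) serves to establish measurability and is not proposed as a numerical scheme.

## Appendix A Proof of Lemma 3.2

(i) Let $|w|=m$. By (2), $\xi_w(x)$ is a bounded $m$-linear form on $L^1([0,1];\mathbb R^{d+1})$ with every argument equal to $(1,\dot x)$. Hence $\xi_w$ is continuous on $\mathcal C^1_d$. Moreover,

$$|\xi_w(x)|\le\int_{\Delta_m}\prod_{\nu=1}^m\big(1+|\dot x_{t_\nu}|\big)\,\mathrm dt_1\cdots\mathrm dt_m=\frac{(1+\|\dot x\|_{L^1})^m}{m!}.$$

There are $(d+1)^m$ words of length $m$, so $\mathfrak{sig}(x)\in\mathcal H^1_\downarrow$.

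The truncations $S_n:=\sum_{|w|\le n}\xi_w\,w$ are continuous maps into $\mathcal H^1_\downarrow$. They converge pointwise to $\mathfrak{sig}$, because the tails of the series $\sum_m r^m\|\pi_m\mathfrak{sig}(x)\|$ tend to zero for every $r>0$. Hence $\lambda=\lim_n\kappa\circ S_n$ is Borel. So are the $\phi_w$, and so is the pointwise limit $\phi=\lim_n\sum_{|w|\le n}\phi_w\,w$.

(ii) The evaluations are continuous, hence Borel. Conversely, the norm of $z\in\mathcal C^1_d$ equals $|z_0|+\sup\sum_\nu|z_{t_{\nu+1}}-z_{t_\nu}|$. By continuity of $z$, the supremum may be taken over the countably many rational dissections of $[0,1]$. Every open ball therefore belongs to the σ-algebra generated by the evaluations. By separability, so does every open set. □
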